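# Integrality in the symmetric duality of linear goal programming

Claude

*Autonomous unpublished manuscript*

Ogryczak's symmetric dual pair for linear goal programming (GP) has no right-hand sides: apart from the matrix, its data are bounds and weights. We ask which matrices give primal and dual optimal solutions with denominator $q$ for all finite, well-posed integer data. Suppose that such a matrix is connected and is scaled to coprime integer entries. We prove that the problems with arbitrary integer targets then have optimal solutions with a common denominator $O(q^{10})$, whatever the size of the matrix. The exponent cannot be less than 3, and the primal half of the assumption gives no polynomial bound. For $q=1$ we list all the connected matrices. Up to scaling, signs, order and repetitions, they are the totally unimodular matrices, two further infinite families, and two exceptional matrices of orders 4 and 6.

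## 1. Introduction

The subject of this paper is the arithmetic of optimal solutions in minsum and lexicographic goal programming. Ogryczak [10] wrote the GP problem in a form whose dual is again a GP problem. In this form every goal has the target zero, the primal variables are limited by the bounds, and the dual variables are limited by the weights. It is natural to ask for which matrices the duality survives when both sets of variables must be integers or, more generally, multiples of $1/q$.

For problems with right-hand sides, integrality leads to total unimodularity (Hoffman and Kruskal [9]), and a fixed denominator $N$ leads to the $N$-regular matrices of Appa and Kotnyek [1] (see also [8]). Closer to our question are the totally equimodular matrices of Chervet, Grappe and Robert [2]. Those of full row rank were decomposed by Chervet, Grappe and Vallée [3], and Choi and Vallée [4] determined the exceptional pieces of that decomposition. Characterizations by forbidden substructures are given in [14, 15]. For our purpose these results have two limitations:

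— the theory of regular matrices assumes a bound on denominators for all right-hand sides, while the symmetric pair has none,

— total equimodularity concerns only one problem of the pair, and only the denominator 1.

Our aim is to treat both problems together, for every $q$. The denominator of the symmetric pair can be smaller than the one needed for arbitrary targets. We show that, for a connected matrix with coprime integer entries, the two are nevertheless polynomially related, independently of the numbers of goals, variables and priority levels (Theorem 3.2). The reason is that every pivot of Gaussian elimination must stay close to the corresponding invariant factor of the matrix (Theorem 3.1). For $q=1$ this leads, with the help of [4], to a complete list (Theorem 4.1).

The following notation and terms will be used.

$\preccurlyeq$ — the lexicographic order, applied to matrices column by column,

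$(\cdot)_+$ — the componentwise positive part,

$(\cdot)_L$ — the operator which replaces each lexicographically negative column by zero,

$E$ — the identity matrix,

$C[I,J]$ — the submatrix of $C$ with rows $I$ and columns $J$ (the empty one has determinant 1),

$\|C\|$ — the largest absolute value of an entry of $C$.

Two nonzero minors of the same order are *adjacent* if one is obtained from the other by replacing a single row or a single column. A *pivot of order* $r$ is a ratio of nonzero minors of the form
$$\pi=\pm\frac{\det C[I\cup\{i\},J\cup\{j\}]}{\det C[I,J]},\qquad |I|=|J|=r-1 .$$
Thus the nonzero entries of the Schur complement of $C[I,J]$ are pivots of order $r$. The *invariant factors* of an integer matrix of rank $R$ are denoted by $s_1\mid s_2\mid\dots\mid s_R$, so that $s_1\cdots s_r$ is the greatest common divisor of its minors of order $r$.

## 2. The two denominators

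Let $C$ be a rational $m\times n$ matrix. The dual pair of [10] is
$$\text{GPP: lexmin}\,\{U(-Cx)_++W(Cx)_+:\ b^-\leqq x\leqq b^+\},\tag{2.1}$$
$$\text{GPD: lexmax}\,\{(-YC)_L\,b^--(YC)_L\,b^+:\ -W\preccurlyeq Y\preccurlyeq U\},\tag{2.2}$$
where

$b^-,b^+$ — vectors of lower and upper bounds,

$U,W$ — $K\times m$ matrices of weights, with one row for each priority level,

$Y$ — $K\times m$ matrix of dual variables.

We call the data *admissible* if they are finite, integer and well-posed, that is, $b^-\leqq b^+$ and $U+W\succcurlyeq0$. As in [10], individual weights may be negative. Feasible $x$ and $Y$ with equal achievement vectors are optimal [10, Proposition 3.2]. For $K=1$ the optimal pairs are the saddle points of $-yCx$ on a product of two boxes.

We shall compare this pair with the problem that has an explicit vector of targets $g$:
$$\text{lexmin}\,\{U(g-Cx)_++W(Cx-g)_+:\ b^-\leqq x\leqq b^+\}.\tag{2.3}$$
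Logical variables bring (2.3) to the form (2.1), but they change the matrix to $[C,\,-E]$.

The *symmetric denominator* $q(C)$ is the least positive integer $q$ such that, for every $K$ and all admissible data, GPP and GPD have optimal solutions with $qx$ and $qY$ integer. The *target denominator* $N(C)$ is the least positive integer $N$ such that, for every $K$, all admissible data and every integer $g$, the problem (2.3) has an optimal solution with $Nx$ integer. The usual basis argument expresses both numbers by minors.

PROPOSITION 2.1. *1° The number $q(C)$ is the least positive integer $q$ such that*
$$q\,\Delta'/\Delta\in\mathbb Z\quad\text{for all adjacent minors }\Delta,\Delta'.\tag{2.4}$$

*2° If $C$ is integer, then $N(C)$ is the least common denominator of the entries of the inverses of all nonsingular submatrices of $C$. In particular, $q(C)$ divides $N(C)$.*

*Both statements remain true if only $K=1$ is allowed in the definitions.*

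*Proof.* Put $e=(1,\varepsilon,\dots,\varepsilon^{K-1})$. For small $\varepsilon>0$ we have $eU+eW\geqq0$, so the linear program
$$\min\{eUd^-+eWd^+:\ Cx+d^--d^+=g,\ b^-\leqq x\leqq b^+,\ d^-\geqq0,\ d^+\geqq0\}$$
has an optimal basis. It consists of a set $J$ of decision variables and of one deviation for each goal outside a set $I$, where $C[I,J]$ is nonsingular. One basis, with one choice of nonbasic values, is optimal along a sequence $\varepsilon\to0$. Its solution $x$ does not depend on $\varepsilon$ and is therefore optimal for (2.3). Its vector of multipliers is $eY$, where $Y$ does not depend on $\varepsilon$. We have
$$x_j\in\{b_j^-,b_j^+\}\ \ (j\notin J),\qquad (Cx)_i=g_i\ \ (i\in I),\tag{2.5}$$
$$Y_i\in\{U_i,-W_i\}\ \ (i\notin I),\qquad (YC)_j=0\ \ (j\in J).\tag{2.6}$$
For integer $C$ and $g$, (2.5) shows that the denominator in 2° suffices.

Let $g=0$. The inequalities $-eW\leqq eY\leqq eU$ hold along the sequence, so $Y$ is feasible for GPD. For small $\varepsilon$ we have $(\pm eYC)_+=e(\pm YC)_L$. Equality of the scalar optimal values along the sequence thus gives equality of the achievement vectors, and $Y$ is optimal. By Cramer's rule, (2.5) and (2.6) express the entries of $x$ and $Y$ as integer combinations of 1 and of ratios of adjacent minors. Only replacements of columns occur for $x$, and only replacements of rows for $Y$. Hence (2.4) suffices.

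For necessity let $K=1$ and let $C[I,J]$ be nonsingular. Give the goals in $I$ the weights $u_i=w_i=1$ and the other goals zero weights. Take wide bounds on $J$, fix one variable $x_j$, $j\notin J$, at 1, and fix the rest at 0. The unique solution of GPP has $x_J=-C[I,J]^{-1}C[I,\{j\}]$. Up to sign, this produces every ratio that arises from replacing a column. If instead all variables outside $J$ are fixed at 0 and $g$ is a unit vector, (2.3) produces any column of $C[I,J]^{-1}$.

Finally, take the bounds $[-1,1]$ on $J$ and $[0,0]$ elsewhere. Then GPD maximizes $-\sum_{j\in J}|(yC)_j|$. Take large weights on $I$, fix one $y_i$, $i\notin I$, at 1 by putting $u_i=-w_i=1$, and fix the rest at 0. This produces the ratios that arise from replacing a row. ∎

We call $C$ *connected* if the bipartite graph which joins row $i$ to column $j$ whenever $c_{ij}\ne0$ is connected. Apart from zero rows and columns, every matrix splits into connected blocks, and the pair (2.1)–(2.2) splits accordingly. Multiplying a block by a positive number changes no optimal solution of the pair. It is therefore enough to study *normalized* matrices, by which we mean connected integer matrices whose entries have greatest common divisor 1.

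The two denominators already differ for the normalized matrix
$$\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix}.$$
It satisfies (2.4) with $q=1$, although the targets $(1,1,1)$ are met only by $x=(\frac12,\frac12,\frac12)$.

## 3. The dimension-free bound

Condition (2.4) compares only neighbouring minors, and distant minors of the same order may differ greatly. For instance, the incidence matrix of a graph satisfies (2.4) with $q=2$. If the graph consists of $k$ disjoint triangles linked into a chain by single edges, its maximal minors take both the absolute values $2$ and $2^k$. Pivots behave much better. The proof below uses the passage to a residue matroid, a standard device in the theory of valuated matroids [6].

THEOREM 3.1. *Let $C$ be a normalized matrix satisfying (2.4). For every pivot $\pi$ of order $r$, both $q^2\pi/s_r$ and $q^2s_r/\pi$ are integers. In particular,*
$$q^{-2}s_r\leqslant|\pi|\leqslant q^2s_r.\tag{3.1}$$

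*Proof.* Fix a prime $p$, let $v$ be the $p$-adic valuation, and put $t=v(q)$. We have to show that
$$|v(\pi)-v(s_r)|\leqslant2t.\tag{3.2}$$

For a rational matrix $X$ of rank at least $r$, let $\delta_r(X)$ be the least valuation of a minor of order $r$. Put $\sigma_r(X)=\delta_r(X)-\delta_{r-1}(X)$, so that $\sigma_r(C)=v(s_r)$. Call a matrix $p$-integral if its entries have nonnegative valuations. By the Smith normal form, $\sigma_r(X)\geqslant l$ if and only if $p^{-l}(X-X')$ is $p$-integral for some $X'$ of rank less than $r$. Consequently
$$\sigma_r(PXQ)\geqslant\sigma_r(X)\quad\text{for nonsingular }p\text{-integral }P,Q.\tag{3.3}$$

Let $A=[E,\,C]$. Its columns are indexed by the goals and the variables. Its bases are the sets $B(I,J)$ consisting of the goals outside $I$ and the variables in $J$, where $C[I,J]$ is nonsingular. The corresponding minor is $\pm\det C[I,J]$.

Let $\pi$ be given by $I,J,i,j$. Put $B=B(I,J)$ and form the tableau $T=A_B^{-1}A$, so that $T_{ij}=\pm\pi$. Join $a\in B$ to $f\notin B$ whenever $T_{af}\neq0$. A matroid is connected, that is, any two elements lie on a common circuit, if and only if this graph is connected for one basis, and then it is connected for every basis [11, Chapter 4]. Since $C$ is connected, so is the graph of $T$.

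Multiply each column $f$ of $A$ by $p^{h_f}$, with $h_f$ an integer. This gives a matrix $\tilde A$ with the tableau
$$\tilde T_{af}=p^{h_f-h_a}T_{af}.$$
We can choose $h$ so that $\tilde T$ is $p$-integral and $v(\tilde T_{ij})=0$. Indeed, take $h_i-h_j=v(\pi)$, the other basic exponents very negative, and the other nonbasic exponents very positive.

Among all such $h$ choose one with the largest number of edges of valuation zero. These edges form a connected spanning graph. Otherwise some edge of the graph of $T$ leaves one of their components, and all the leaving edges have positive valuations. Shift $h$ on this component by unit steps, in the direction that lowers the valuation of the chosen edge. Stop as soon as some leaving edge reaches valuation zero. No edge of valuation zero has been lost, which contradicts the choice of $h$.

Hence the reduction of $\tilde T$ modulo $p$ represents a connected matroid. Its bases are exactly those bases of $\tilde A$ whose minors have the least valuation. Any two elements $f,f'$ lie on a circuit of this matroid, so it has two bases that differ by the exchange of $f$ and $f'$. If $f$ and $f'$ are both goals or both variables, the corresponding minors of $C$ are adjacent. The valuation of their ratio is $\pm(h_f-h_{f'})$. Applying (2.4) to this ratio and to its reciprocal, we get
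$$|h_f-h_{f'}|\leqslant t\quad\text{for any two goals and for any two variables.}\tag{3.4}$$

Let $\tilde C$ have the entries $p^{h_f-h_a}c_{af}$, where $a$ runs over the goals and $f$ over the variables. Up to signs and a common factor, the minors of $\tilde C$ of all orders are the maximal minors of $\tilde A$. Both $B$ and $(B\setminus\{i\})\cup\{j\}$ attain the least valuation. Thus $\delta_{r-1}(\tilde C)=\delta_r(\tilde C)$, and $\sigma_r(\tilde C)=0$. The matrix
$$C'=p^{h_i-h_j}\tilde C=D_1CD_2,\qquad D_1=\operatorname{diag}(p^{h_i-h_a}),\quad D_2=\operatorname{diag}(p^{h_f-h_j}),$$
therefore has $\sigma_r(C')=h_i-h_j=v(\pi)$. By (3.4) the matrices $p^tD_1^{\pm1}$ and $p^tD_2^{\pm1}$ are $p$-integral. Applying (3.3) in both directions gives $|\sigma_r(C')-\sigma_r(C)|\leqslant2t$, which is (3.2). ∎

The nonzero entries of the inverse of a submatrix are reciprocals of pivots, and every $s_r$ divides $s_R$. Proposition 2.1 thus gives the following.

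COROLLARY 3.1. *If $C$ is a normalized matrix of rank $R$ satisfying (2.4), then $N(C)$ divides $q^2s_R$.*

It remains to bound $s_R$. Passing from $s_r$ to $s_{r+1}$ one step at a time would give a bound that depends on $R$. However, by Theorem 3.1 a single small pivot of order $r$ is enough to bound $s_r$. Such pivots come from sparse vectors.

PROPOSITION 3.1. *Let $M$ be a nonsingular matrix of order $R$. Suppose that $Mx$ vanishes on a set $Z$ of $z<R$ rows, for some $x\neq0$ with at most $k$ nonzero entries. Then $M$ has a pivot of order $z+1$ of absolute value at most $k\|M\|$.*

*Proof.* Take such an $x$ with minimal support, and scale it so that an entry of largest absolute value is $x_j=1$. The columns in $\operatorname{supp}x\setminus\{j\}$, restricted to $Z$, are independent. The rows $Z$ have rank $z$, so these columns extend to a set $J$ with $M[Z,J]$ nonsingular. Necessarily $j\notin J$. Column $j$ of the Schur complement of $M[Z,J]$ consists of the numbers $(Mx)_i$, $i\notin Z$. They are not all zero, and none exceeds $k\|M\|$ in absolute value. ∎

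We shall use a theorem of Dadush, Eisenbrand, Pinchasi, Rothvoss and Singer [5]. Suppose that a real matrix of rank $d$ has pairwise linearly independent columns. Suppose also that, in each kernel vector of minimal support, the ratio of any two nonzero entries is at most $\kappa$ in absolute value, where $\kappa\geqslant1$. Then the matrix has at most $c_0d^4\kappa$ columns, with an absolute constant $c_0$. We combine this with the sampling argument familiar from packing bounds [7].

PROPOSITION 3.2. *There is an absolute constant $c\geqslant1$ with the following property. If a nonsingular matrix $M$ of order $R>cq^2$ satisfies (2.4), then some $x\ne0$ with at most two nonzero entries makes at least $R/2$ entries of $Mx$ vanish.*

*Proof.* Let $R\geqslant2$ and suppose that there is no such $x$. Draw $d=\lceil4\log_2R\rceil$ rows of $M$ independently and uniformly.

Fix two columns. As long as the rows drawn so far have rank less than 2 on these columns, they annihilate some $x\neq0$ supported there. With probability greater than $1/2$ the next row does not annihilate $x$, and the rank increases. So the final rank is less than 2 with probability at most $(d+1)2^{-d}$. Now
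$$\binom R2(d+1)2^{-d}\leqslant\frac{2\log_2R+1}{R^2}<1 .$$
Hence some submatrix formed by at most $d$ rows of $M$ has $R$ pairwise independent columns.

This submatrix has full row rank. The ratio of two nonzero entries of a kernel vector of minimal support is, up to sign, a ratio of adjacent minors. Its reciprocal is a nonzero multiple of $1/q$, so its absolute value is at most $q$. The quoted theorem gives $R\leqslant c_0q\lceil4\log_2R\rceil^4$. The last factor is $O(\sqrt R)$, and therefore $R\leqslant cq^2$ for an absolute constant $c$. ∎

We can now prove the main result. The idea is to reach the middle invariant factor in one step from each end.

THEOREM 3.2. *Let $C$ be a normalized matrix of any size, and let $q=q(C)$. Then $q$ divides $N(C)$, and*
$$N(C)\leqslant\max\{4q^{10},\ cq^8\},$$
*where $c$ is the absolute constant of Proposition 3.2.*

*Proof.* The divisibility is in Proposition 2.1. Let $R$ be the rank of $C$ and let $M$ be a nonsingular submatrix of order $R$. The pivots of $M$ are pivots of $C$, so they satisfy (3.1) with the invariant factors of $C$. Since $s_1=1$, we have
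$$\|M\|\leqslant q^2,\qquad\|M^{-1}\|\leqslant q^2/s_R .$$

Suppose that $R\leqslant cq^2$. Apply Proposition 3.1 with $z=R-1$ and $k=R$, taking for $x$ a column of $M^{-1}$. It gives a pivot of order $R$ of absolute value at most $Rq^2$. By (3.1), $s_R\leqslant Rq^4\leqslant cq^6$.

Now suppose that $R>cq^2$, and put $z=\lfloor R/2\rfloor$. By Propositions 3.2 and 3.1, $M$ has a pivot of order $z+1$ of absolute value at most $2q^2$. Thus
$$s_{z+1}\leqslant2q^4.\tag{3.5}$$

By Jacobi's identity, each minor of $M^{-1}$ is, up to sign, the complementary minor of $M$ divided by $\det M$. Hence $M^{-1}$ also satisfies (2.4), and its pivots of order $z+1$ are the reciprocals of the pivots of $M$ of order $R-z$. The same two propositions, applied to $M^{-1}$, give a pivot of $M^{-1}$ of order $z+1$ of absolute value at most $2q^2/s_R$. Its reciprocal is at most $q^2s_{R-z}$ in absolute value, so
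$$s_R\leqslant2q^4s_{R-z}.\tag{3.6}$$
Since $R-z\leqslant z+1$, the inequalities (3.5) and (3.6) give $s_R\leqslant4q^8$.

In both cases Corollary 3.1 completes the proof. ∎

The next examples show that the bound must be at least cubic, and that the assumption on the dual cannot be dropped.

PROPOSITION 3.3. *1° For every positive integer $q$, the normalized matrix $C=\begin{pmatrix}1&q\\-q&1\end{pmatrix}$ has $q(C)=q$ and $N(C)=q^3+q$.*

*2° Let $C_k$ be the normalized matrix with the rows $(1,2^l)$, $l=0,1,\dots,k$. For all admissible data GPP has an optimal solution with denominator $2^k$, but $N(C_k)$ grows faster than any fixed power of $2^k$.*

*Proof.* 1° The ratios of adjacent minors are $\pm q$ and $\pm1/q$. The inverses of the submatrices have the denominators $1$, $q$ and $q^2+1$.

2° Minors that differ in a column have order one, and their ratios are $2^{\pm l}$. By (2.5) this proves the first assertion. The rows $0$ and $l\geqslant1$ show that $2^l-1$ divides $N(C_k)$. For distinct primes $l$ these numbers are coprime, and the number of primes between $k/2$ and $k$ tends to infinity. ∎

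## 4. The integer dual pair

We turn to the case $q=1$. A matrix is *totally equimodular* [2] if, in every independent set of its rows, the nonzero maximal minors have the same absolute value. Any two such minors are linked by a sequence of column exchanges. Hence $q(C)=1$ means that both $C$ and $C^T$ are totally equimodular.

A matrix with all entries $\pm1$ will be called a *sign matrix*. Put
$$H_4=\begin{pmatrix}-1&1&1&1\\1&-1&1&1\\1&1&-1&1\\1&1&1&-1\end{pmatrix},\qquad
H_6=\begin{pmatrix}1&1&1&1&1&1\\1&1&1&-1&-1&1\\1&1&1&1&-1&-1\\1&-1&1&1&1&-1\\1&-1&-1&1&1&1\\1&1&-1&-1&1&1\end{pmatrix}.$$
Here $H_4$ is a Hadamard matrix, and $H_6-E$ is a symmetric conference matrix, so that $(H_6-E)^2=5E$.

We shall use the following theorem, conjectured in [3] and proved by Choi and Vallée [4, Corollary 1.2]. Up to permutations and sign changes of rows and columns, there are exactly two totally equimodular square sign matrices whose determinant is $\pm2^k$, where $k$ is the order. Their orders are 4 and 6.

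Repeating a row or a column, possibly with the opposite sign, affects neither connectedness nor (2.4). We call a matrix *reduced* if it has no such repetitions.

THEOREM 4.1. *For a reduced normalized matrix $C$ the following statements are equivalent:*

*1° GPP and GPD have integer optimal solutions for every $K$ and all admissible data;*

*2° the function $-yCx$ has an integer saddle point on every product of two bounded boxes with integer vertices;*

*3° any two nonzero minors of $C$ of the same order have the same absolute value;*

*4° up to permutations and sign changes of rows and columns, $C$ is one of the following:*

*(a) a totally unimodular matrix;*

*(b) a square matrix of order at least 3, with determinant $\pm2$, all of whose proper submatrices are totally unimodular;*

*(c) a sign matrix of rank at least 2 whose nonzero minors of each order $r$ are $\pm2^{r-1}$;*

*(d) $H_4$ or $H_6$.*

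The individual types are known. They occur among the building blocks of [3], and the matrices (c) encode the complement totally unimodular matrices of Truemper [13]. In a totally equimodular matrix such blocks can be combined in many ways. The theorem shows that, in any rank, integrality of the dual excludes every further connected combination.

*Proof.* Statements 1° and 2° are equivalent by Proposition 2.1, and 3° implies (2.4) with $q=1$. Conversely, if $q(C)=1$, then every pivot of order $r$ is $\pm s_r$ by Theorem 3.1. A nonzero minor of order $r$ is a product of pivots of orders $1,\dots,r$, so it equals $\pm s_1\cdots s_r$. This gives 3°.

The matrices (a)–(c) clearly satisfy 3°. A minor of order $r$ of a sign matrix is divisible by $2^{r-1}$. For $r\leqslant3$ it is therefore $0$ or $\pm2^{r-1}$, by Hadamard's inequality. This settles $H_4$, whose determinant is $\pm16$. Next, $|\det H_6|=64$, and $4H_6^{-1}=H_6-2E$ is a sign matrix. By Jacobi's identity the nonzero minors of $H_6$ of orders 4 and 5 are $\pm8$ and $\pm16$. Thus 4° implies 3°, and $H_4$, $H_6$ are the two matrices of Choi and Vallée.

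It remains to derive 4° from the other statements. Let $R$ be the rank of $C$, and call $r<R$ a *jump* if $s_{r+1}\ne s_r$. If there is no jump, then $C$ is of type (a).

Let $r$ be a jump and let $S$ be the Schur complement of any nonsingular submatrix of order $r-1$. It has rank at least 2, its entries are $0$ or $\pm s_r$, and its nonzero minors of order 2 are $\pm s_rs_{r+1}$. Since $s_{r+1}\geqslant2s_r$, it follows that $s_{r+1}=2s_r$ and that no nonsingular $2\times2$ submatrix of $S$ has a zero entry. A zero entry lying in a nonzero row and a nonzero column would belong to such a submatrix. Therefore
$$\text{every entry of }S\text{ in a nonzero row and a nonzero column is }\pm s_r.\tag{4.1}$$

We claim that only $1$ and $R-1$ can be jumps. Suppose that $2\leqslant r\leqslant R-2$ is a jump. Choose nested nonsingular submatrices of orders $r-2$ and $r+2$, and let $F$ be the $4\times4$ Schur complement of the first in the second. The Schur complement in $F$ of any nonzero entry is nonsingular, so by (4.1) it has no zero entry. Hence every $2\times2$ submatrix of $F$ is either zero or nonsingular.

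The first two rows of $F$ have a nonzero column. It follows that all four of their columns are nonzero, and then that all six of their minors $\Delta_{jl}$ are nonzero. These minors have the same absolute value $s_{r-1}s_r$. This contradicts the identity
$$\Delta_{12}\Delta_{34}-\Delta_{13}\Delta_{24}+\Delta_{14}\Delta_{23}=0$$
and proves the claim.

If $1$ is a jump, then (4.1) with $S=C$ shows that $C$ is a sign matrix. If it is the only jump, then $C$ is of type (c).

Finally, let $R-1\geqslant2$ be a jump, and let $C[I,J]$ be nonsingular of order $R$. Any column $l\notin J$ of $C$ is a combination of the columns in $J$, with coefficients $0,\pm1$ by Cramer's rule. Suppose that two columns $j_1,j_2$ have nonzero coefficients. Take a nonsingular submatrix of $C[I,J]$ of order $R-2$ on the columns $J\setminus\{j_1,j_2\}$, and restrict its Schur complement to the two remaining rows of $I$. There the columns $j_1,j_2$ are independent, and by (4.1) their entries are $\pm s_{R-1}$. Up to sign, column $l$ is their sum or their difference, so it has an entry $\pm2s_{R-1}$. This is impossible for a pivot of order $R-1$.

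Thus column $l$ is zero or repeats a column of $J$ up to sign. Both cases are excluded, and the same argument applies to rows. So $C$ is square and nonsingular. If $1$ is not a jump, its invariant factors are $(1,\dots,1,2)$, and it is of type (b). Otherwise they are $(1,2,\dots,2,4)$. Then $C$ is a totally equimodular sign matrix with determinant $\pm2^R$, and it is of type (d). ∎

The odd cycle matrices are of type (b). The square matrices of order at least 2 with $1$ on and above the diagonal and $-1$ below it are of type (c). For $q=1$ all pivots are invariant factors up to sign, so $N(C)=s_R$. Theorem 3.2 therefore takes an exact form.

COROLLARY 4.1. *If $C$ is normalized and $q(C)=1$, then $N(C)$ is 1, 2 or 4. The value 4 occurs only for $H_4$ and $H_6$, up to permutations, sign changes and repetitions of rows and columns.*

No matrix of the types (b)–(d) has a column with a single nonzero entry. This explains why these types are not seen in the classical formulation of GP.

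COROLLARY 4.2. *If a normalized matrix has a column with exactly one nonzero entry, for example the column of a logical variable, then $q(C)=1$ if and only if $C$ is totally unimodular.*

COROLLARY 4.3. *Whether a rational matrix has $q(C)=1$ can be decided in polynomial time.*

*Proof.* Split the matrix into connected blocks, and normalize and reduce each of them. Total unimodularity can be tested in polynomial time [12, Chapter 20], which settles type (a). For type (b), compute the determinant and test the matrices obtained by deleting one row. A sign matrix of rank at least 2 is of type (c) if and only if the Schur complement of each entry, divided by 2, is totally unimodular. Type (d) is a finite check. ∎

## 5. Conclusion

We have compared integrality in the symmetric GP pair with integrality for arbitrary targets. For a connected matrix with coprime integer entries the two denominators satisfy
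$$q(C)\leqslant N(C)\leqslant\max\{4q(C)^{10},\ c\,q(C)^8\}$$
with an absolute constant $c$. The numbers of goals, variables and priority levels play no part in this relation. It depends on the symmetry of the pair, since the primal denominator alone gives no polynomial bound. The best exponent lies between 3 and 10, and we have not determined it.

The duality holds in integers exactly when, in each connected block, the absolute value of a nonzero minor depends only on its order. The invariant factors of a normalized block are then
$$(1,\dots,1),\qquad(1,\dots,1,2),\qquad(1,2,\dots,2),\qquad(1,2,2,4)\quad\text{or}\quad(1,2,2,2,2,4).$$
Total unimodularity is the first of these cases.
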